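# Worst-case bounds for the secant method in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secant method of Bagirov and Ganjehlou looks for a descent direction by repeatedly taking the least-norm point in the convex hull of all secants computed so far. We estimate how many secants this takes for an $L$-Lipschitz function of $n$ variables and a small tolerance $\delta$. For fixed $n\ge2$ the worst case lies, up to constant and logarithmic factors, between $(L/\delta)^{2-(3/4)^{\lfloor (n-2)/4\rfloor}}$ and $(L/\delta)^{2-2^{2-n}}$. Thus the exponent is below 2 in every dimension and approaches 2 exponentially fast. For $n\ge (L/\delta)^2$ the worst case has exact order $n(L/\delta)^2$. The lower bounds hold for any prescribed first direction and use smooth nonconvex functions, on which the bound on the number of outer iterations is attained in order at the same time. In the plane, a convex function already attains the worst case for one descent direction up to logarithmic factors.

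**Keywords:** nonsmooth optimization, secant method, descent direction, worst-case complexity, space-filling curve.

**Mathematics Subject Classification:** 65K05, 90C26, 90C60.

## 1 Introduction

We are concerned with the cost of the secant method of Bagirov and Ganjehlou [1] for the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbb R^n,$$

where $f$ is Lipschitz with constant $L$. The method collects secants at distance $r$ from the current point. It stops collecting when the least-norm point of their convex hull gives a descent direction or is shorter than a tolerance $\delta$. This way of finding directions goes back to Lemaréchal [10] and Wolfe [14], and it also drives the discrete gradient method [2, 7].

Put $R=L/\delta$. With the constants given there, Proposition 12 of [1] bounds the number of secants for one direction by $O(n^2R^2\log(nR))$. Theorem 1 of [1] bounds the number of directions by $O(1+\Delta/(r\delta))$, where $\Delta=f(x^0)-\inf f$.

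Similar estimates are known for Goldstein stationarity. Randomized methods need about $\Delta L^2/(r\delta^3)$ gradients [4, 15], and Kornowski [8] proved a matching lower bound for zero-respecting algorithms in dimension of that same order. Deterministic methods need exponentially many queries [5, 9]. The latter results do not apply to the stopping test of [1], because a secant need not be a subgradient.

Less is known in fixed dimension. The polynomial lower bounds for methods that keep all their vectors in [6, 16] let the dimension grow with the accuracy. The classical bad example for Kelley's method [13, Section 3.3.2] is exponential in $n$ but only logarithmic in the accuracy. Davis et al. [4] showed that $O(n\log R)$ separating vectors suffice if the trial directions are centres of gravity. One might therefore hope that the least-norm rule with full memory is also fast when $n$ is fixed.

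In this paper we show that it is not. Let $T_n(R)$ be the worst-case number of secants for one direction. For fixed $n\ge2$ and large $R$ we prove

$$C^{-1}R^{\,2-(3/4)^{\lfloor (n-2)/4\rfloor}}\ \le\ T_n(R)\ \le\ C R^{\,2-2^{2-n}}(\log R)^n, \tag{1}$$

with $C$ independent of $R$. So the exponent 2 in [1] can be lowered in each dimension, but only by $2^{-\Theta(n)}$. We know of no earlier version of either inequality. For large $R$ and $n\ge R^2$ we prove that $T_n(R)$ has exact order $nR^2$. The factor $n$ comes from the coordinate correction in the definition of a secant. Both lower bounds can be forced in each of $\Omega(\Delta/(r\delta))$ consecutive iterations. They concern this particular method, and the functions attaining them depend on its parameters.

Section 2 recalls the method and restates it in terms of nested polyhedra. Section 3 proves the upper bounds. The main construction is given in Section 4 and is converted into secants in Section 5. Section 6 proves the lower bounds, Section 7 gives a convex example, and Section 8 lists what remains open.

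## 2 Preliminaries

Let $e_1,\dots,e_n$ be the coordinate vectors, $B_\varepsilon$ the ball of radius $\varepsilon$ about the origin, and $\partial f$ the Clarke subdifferential. Given a unit vector $g$, take $v\in\partial f(x+rg)$ and an index $i$ for which $|g_i|$ is largest. The corresponding *secant* is the unique vector $s\in v+\mathbb Re_i$ with

$$f(x+rg)-f(x)=r\langle s,g\rangle .$$

Since $|g_i|\ge n^{-1/2}$, we have $\|s\|\le L+2\sqrt nL\le3\sqrt nL$.

Fix $0<c_2\le c_1<1$. The two algorithms of [1] that we study are the following.

**Algorithm 1** Computation of a descent direction at $x$.

*Step 1.* Compute a secant $s^1$ in a first direction $g^1$, and set $k=1$.

*Step 2.* Let $w^k$ be the least-norm point of $\operatorname{co}\{s^1,\dots,s^k\}$. Stop if $\|w^k\|<\delta$.

*Step 3.* Put $g^{k+1}=-w^k/\|w^k\|$. Stop if $f(x+rg^{k+1})-f(x)\le-c_1r\|w^k\|$.

*Step 4.* Compute a secant $s^{k+1}$ in the direction $g^{k+1}$, increase $k$ by one and return to Step 2.

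**Algorithm 2** The secant method.

Call Algorithm 1 at the current point $x$, and terminate if it stops in Step 2. Otherwise let $w$ and $g$ be its last vector and direction. Move to $x+\alpha g$, where $\alpha$ is the largest number with $f(x+\alpha g)-f(x)\le-c_2\alpha\|w\|$, and repeat.

The number $T_n(R)$ is the largest number of secants in one call of Algorithm 1, over all $L$-Lipschitz functions on $\mathbb R^n$ and all permitted choices. Replacing $f(x)$ by $f(rx)/r$, we take $r=1$ in all proofs. Multiplying $f$ and $\delta$ by the same positive number does not change the points visited.

**Definition 1** *Let $\ell_1,\dots,\ell_M$ be affine functions on a Euclidean space that are all nonpositive at some point. Let $z^k$ be the least-norm point of $\{z:\ell_j(z)\le0,\ j\le k\}$, with $z^0=0$. The sequence is a* chain *of length $M$ if $\ell_k(z^{k-1})\ge1$ for all $k$. It is* normalized *if equality holds for all $k$.*

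A feasible point is $z^k$ if and only if it equals $-\sum_{j\le k}\lambda_j\nabla\ell_j$ for some multipliers $\lambda_j\ge0$ supported on the functions that vanish there. For such multipliers,

$$\sum_{j\le k}\lambda_j\ell_j(z)=\langle z^k,z^k-z\rangle\quad\text{for all }z. \tag{2}$$

Write $E_k=\|z^k\|^2$. For $a\le k$ we have $\langle z^a,z^k-z^a\rangle\ge0$, and hence

$$\|z^k-z^a\|^2\le E_k-E_a. \tag{3}$$

The next two propositions pass from runs of Algorithm 1 to chains and back.

**Proposition 1** *Let $\rho=3\sqrt nR/(1-c_1)$. If Algorithm 1 computes at least $M+1$ secants, then $\mathbb R^n$ contains a normalized chain of length $M$ with $\|\nabla\ell_j\|\le1$, $\ell_j(0)\le1/(1-c_1)$ and $\|z^j\|\le\rho$ for all $j$.*

**Proof:** Scale so that $3\sqrt nL=1-c_1$. Then $\delta=1/\rho$. For $k\le M$ put $z^k=w^k/\|w^k\|^2$, so that $\|z^k\|\le\rho$. This point satisfies $\langle s^j,z\rangle\ge1$ for $j\le k$. Every solution of these inequalities has $\langle w^k,z\rangle\ge1$, so $z^k$ is the least-norm solution. Failure of the test in Step 3 means $\langle s^{k+1},z^k\rangle<c_1$. Therefore

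$$\ell_j(z)=\frac{1-\langle s^j,z\rangle}{1-\langle s^j,z^{j-1}\rangle}$$

has the stated properties. □

**Proposition 2** *Let $u$ be a unit vector and $Y>0$. Consider a normalized chain in $u^\perp$ such that each $z^k$ has multipliers with sum at most $Y^2$. Put $a_j=-\nabla\ell_j$ and*

$$S_0=u/Y,\qquad S_j=a_j-\langle a_j,z^{j-1}\rangle u/Y,\qquad U_k=Yu+z^k .$$

*Then $\langle S_{k+1},U_k\rangle=0$, and $U_k/\|U_k\|^2$ is the least-norm point of $\operatorname{co}\{S_0,\dots,S_k\}$.*

**Proof:** We have $\langle S_0,U_k\rangle=1$ and $\langle S_j,U_k\rangle=1-\ell_j(z^k)$. The latter is $0$ for $j=k+1$ and at least $1$ for $j\le k$. Take the multipliers at $z^k$ and put

$$\lambda_0=Y^2+\|z^k\|^2-\sum_{j\ge1}\lambda_j\ge0 .$$

Since $\langle a_j,z^{j-1}\rangle=\langle a_j,z^k\rangle-1$ whenever $\lambda_j>0$, we get $U_k=\sum_{j\ge0}\lambda_jS_j$. Also $\sum_{j\ge0}\lambda_j=\|U_k\|^2$. Thus $w=U_k/\|U_k\|^2$ lies in the convex hull and satisfies $\langle S_j,w\rangle\ge\|w\|^2$ for $0\le j\le k$. □

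## 3 Upper bounds for the computation of a descent direction

In this section we bound the length of the chain in Proposition 1. We assume $R\ge2$.

**Proposition 3** *Let $x_1,\dots,x_q\in\mathbb R^n$ have norm at most $\rho$. Suppose that affine 1-Lipschitz functions $\phi_i$ satisfy $\phi_i(x_i)=1$ and $-H\le\phi_i(x_{i'})\le0$ for $i'>i$. Then $q\le C(n,H)\log\rho$.*

**Proof:** Let $Q_i=\operatorname{co}\{x_i,\dots,x_q\}+B_{1/4}$ and $\theta=1/(2H+3)$. On $Q_{i+1}$ we have $-H-1/4\le\phi_i\le1/4$. On $(1-\theta)x_i+\theta Q_{i+1}$ we therefore have $\phi_i\ge1/2$. These two sets are disjoint subsets of $Q_i$, so $\operatorname{vol}Q_i\ge(1+\theta^n)\operatorname{vol}Q_{i+1}$. It follows that $(1+\theta^n)^{q-1}\le(4\rho+1)^n$. □

By Carathéodory's theorem we can fix multipliers at each $z^k$ whose support $A_k$ has at most $n$ elements. Let $a<k$. At $z=z^a$ the right side of (2) is at least $(E_k-E_a)/2$, and the terms with $j\le a$ are nonpositive. So some $j\in A_k$ with $j>a$ satisfies $\lambda_j\ell_j(z^a)\ge(E_k-E_a)/(2n)$. At $z=z^l$ with $l\ge k$, all terms of (2) are nonpositive and their sum is at least $-(E_l-E_k)/2$. For this $j$ we obtain

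$$0\le-\ell_j(z^l)\le n\,\ell_j(z^a)\,\frac{E_l-E_k}{E_k-E_a},\qquad l\ge k. \tag{4}$$

We say that an interval of indices $[a,b]$ has *rank at most $p$* if $|A_k\cap(a,k]|\le p$ for all $k\in[a,b]$. The interval $[0,M]$ has rank at most $n$. By the preceding paragraph, an interval of rank $0$ is a single index.

**Proposition 4** *Let $[a,b]$ have rank at most $p$, and let $J\subset(a,b]$ be an interval. Suppose that each $k\in J$ has an index $j(k)\in A_k$, $j(k)>a$, with $\ell_{j(k)}(z^l)\ge-H$ for all $l\in J$, $l\ge k$. Then $J$ splits into at most $C(n,H)\log\rho$ intervals of rank at most $p-1$.*

**Proof:** Let $k_0=\min J$. Let $k_{i+1}$ be the least $k\in J$ with $j(k)>k_i$, as long as one exists. Start a new interval at each $k_i$. Every $k$ in the interval starting at $k_i$ has $a<j(k)\le k_i$, so this interval has rank at most $p-1$.

For $i'>i\ge1$ we have $k_i\le j(k_{i'})-1\le\max J$. Hence Proposition 3 applies to $x_i=z^{j(k_i)-1}$ and $\phi_i=\ell_{j(k_i)}$, $i\ge1$, and bounds the number of intervals. □

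**Theorem 1** *Let $R\ge2$. For every $n$,*

$$T_n(R)\le1+9nR^2/(1-c_1)^2 .$$

*For $n\ge2$ there is a constant $C=C(n,c_1)$ such that $T_n(R)\le CR^{2-2^{2-n}}(\log R)^n$.*

**Proof:** Since $\|z^k-z^{k-1}\|\ge1$, inequality (3) gives $E_k-E_{k-1}\ge1$. Thus $M\le\rho^2$, which is the first bound.

For $E\ge1$ let $F_p(E)$ be the largest size of an interval $[a,b]$ of rank at most $p$ with $E_b-E_a\le E$. Then $F_0(E)=1$. Take such an interval with $p\ge1$, and group the indices $k>a$ according to $2^i\le E_k-E_a<2^{i+1}$. Cut the $i$-th group into at most $\lceil2^{i/2}\rceil$ intervals $J$, on each of which $E_k$ varies by at most $2^{i/2}\le\sqrt E$. This gives $O(\sqrt E)$ intervals in all.

In (4) we have $\ell_j(z^a)\le\|z^a-z^k\|\le\sqrt{E_k-E_a}$. So Proposition 4 applies to each $J$ with $H=n$, and

$$F_p(E)\le C\log\rho\,\sqrt E\,F_{p-1}(\sqrt E).$$

By induction, $F_p(E)\le(C\log\rho)^pE^{1-2^{-p}}$.

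For the whole chain the first splitting is cheaper. Take $a=0$ and $J=\{k:2^i\le E_k<2^{i+1}\}$. By (4) and the bound on $\ell_j(0)$, Proposition 4 applies with $H=n/(1-c_1)$. Therefore

$$M\le\sum_{1\le2^i\le\rho^2}C\log\rho\;F_{n-1}(2^i)=O\big(\rho^{2-2^{2-n}}(\log\rho)^n\big).\qquad\square$$

**Remark 1** The proof of the first bound is the usual mistake-bound argument for the online maximum margin algorithm [11].

## 4 A long chain in fixed dimension

In this section we build a chain that works as a counter with $d$ digits. The constraints of level $i$ push a variable $y_i$ upwards in small steps. Constraints are never removed, so $y_i$ can be reset only if all the old ones become slack. We arrange this by moving an auxiliary point $q_{i+1}$ to a new position on a sphere.

The positions must be separated, while (3) forces their squared distances to grow at most linearly with the counter. A space-filling curve meets both requirements. Disjoint caps of a sphere are also used in the lower bound of [3] for projected online gradient descent. There the loss functions can move the iterate, whereas here only the constraints can.

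**Proposition 5** *Let $K\ge4$ be a power of 4. There is a $2K$-periodic sequence $p(\sigma)\in\mathbb R^3$, $\sigma\in\mathbb Z$, with $\|p(\sigma)\|=12\sqrt K$, such that $D=\|p(\sigma)-p(\sigma')\|^2$ and $\nu=|\sigma-\sigma'|$ satisfy*

$$D\le44\min\{\nu,K\},\qquad 1\le D\le1.1\ \text{ if }\nu=1,\qquad D\ge2\ \text{ if }2\le\nu\le2K-2 .$$

**Proof:** Moore's closed version of the Hilbert curve [12] gives a $K$-periodic tour $\xi(t)$ of the grid $\{0,\dots,\sqrt K-1\}^2$. It visits each point once per period, and consecutive points are neighbours. Each aligned block of $4^i\le K$ terms fills a dyadic square of side $2^i$.

If $4^{i-1}<|t-t'|\le4^i\le K$, then $\xi(t)$ and $\xi(t')$ lie in equal or adjacent squares of this size. Hence $\|\xi(t)-\xi(t')\|^2\le20|t-t'|$, and by periodicity this holds for all $t,t'$.

Put $\tilde p(\sigma)=\xi(\lfloor\sigma/2\rfloor)+\xi(\lceil\sigma/2\rceil)$. These are the vertices and edge midpoints of the tour, scaled by 2. Within a period they are distinct integer points. By parity, two of them are at distance 1 exactly when they are cyclically consecutive. Their squared distances are at most $40\min\{\nu,K\}$, and $\|\tilde p\|\le3\sqrt K$. Adding the third coordinate $(144K-\|\tilde p\|^2)^{1/2}$ multiplies squared distances by a factor between $1$ and $16/15$. □

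**Proposition 6** *Fix $d\ge1$. Let $h$ be a sufficiently large integer and $N=4^{3\cdot4^{d-1}h}$. There is a chain in $\mathbb R^{4d-3}$ of length $M\ge N^{2-(3/4)^{d-1}}$ such that*

$$\|\nabla\ell_j\|\le2,\qquad N\le\|z^M\|\le C(d)N,$$

*and the multipliers at each $z^k$ have sum at most $\|z^k\|$.*

**Proof:** Constants in $O(\cdot)$ depend only on $d$.

*The counter.* Put $N_1=4^{3^dh}$, $K_i=N_i^{1/3}$ and $N_{i+1}=N_iK_i$. Then $N_d=N$, the numbers $K_1,\dots,K_d$ are powers of 4, and $K_{i-1}=N_i^{1/4}$. For an integer time $0\le t\le N^2/N_1$ define

$$t_i=\lfloor tN_1/N_i\rfloor\quad(i\le d),\qquad \tau_i(t)=t_i-K_it_{i+1}\in[0,K_i)\quad(i<d).$$

Note that $t_{i+1}=\lfloor t_i/K_i\rfloor$ and $t_d\le N$. Let $p_j$ be the sequence of Proposition 5 for $K=K_j$, and let $\varrho_j=12\sqrt{K_j}$. Set

$$\kappa_j=100\cdot3^j,\qquad\Lambda_j=(1000d\kappa_d)^jN_j,\qquad\omega_j=\Lambda_j-\kappa_j\sum_{i<j}\Lambda_iK_i .$$

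Since $\Lambda_iK_i=\Lambda_{i+1}/(1000d\kappa_d)$, we have $0.999\Lambda_j\le\omega_j\le\Lambda_j$.

*The constraints.* We describe $z\in\mathbb R^{4d-3}$ by variables $y_1,\dots,y_d\in\mathbb R$ and $q_2,\dots,q_d\in\mathbb R^3$:

$$z=\Big(\Lambda_1+y_1,\ \dots,\ \Lambda_{d-1}+y_{d-1},\ \sum_{i\le d}\Lambda_i+y_d,\ \sqrt{2\omega_2}\,q_2,\ \dots,\ \sqrt{2\omega_d}\,q_d\Big).$$

Put $\psi_1=0$, and for $j\ge2$ put

$$\psi_j(\sigma)=2\langle p_j(\sigma),\,p_j(\sigma)-q_j\rangle .$$

This function is affine in $q_j$, and it equals $\|p_j(\sigma)-q_j\|^2$ when $\|q_j\|=\varrho_j$. With $\gamma_t=\Lambda_d/(\Lambda_d+50t_d)\in(0,1]$, define

$$\begin{aligned}
\ell_{d,t}&=50t_d-y_d+\gamma_t\psi_d(t_d),\\
\ell_{i,t}&=50t_d-y_d+50\tau_i(t)-y_i+\psi_i(t_i)-K_i\sum_{j>i}\kappa_j\psi_j(t_j),\qquad i<d .
\end{aligned}$$

We call $i$ the level of $\ell_{i,t}$. This function depends on $t$ only through $t_i$.

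The chain begins with $\ell_{1,0},\dots,\ell_{d,0}$, in an order chosen at the end of the proof. Then, for $t=1,\dots,N^2/N_1$, we append all $\ell_{i,t}$ with $t_i\ne(t-1)_i$, in decreasing order of $i$. The length is at least $N^2/N_1=N^{2-(3/4)^{d-1}}$.

In the coordinates $z$, the $y$-part of each gradient has norm at most $\sqrt2$. The $q_j$-part has norm $O(K_{j-1}\varrho_jN_j^{-1/2})=O(N_j^{-1/12})$. So all gradients have norm at most 2 for large $h$. The $d$-th coordinate of every gradient is $-1$. Hence the sum of the multipliers at $z^k$ is the $d$-th coordinate of $z^k$.

*A candidate for the least-norm point.* Consider a stage at which at least the first $d$ functions are present. Let $\ell_{i,t(i)}$ be the newest function of level $i$. The times can be chosen so that $t(1)\le\dots\le t(d)\le t(1)+1$. Put $\sigma_j=t(j)_j$. Then $t(i)_j\in\{\sigma_j-1,\sigma_j\}$ for $i<j$.

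We seek a point at which these $d$ functions vanish and carry all the multipliers. Stationarity of $\frac12\|z\|^2+\sum_i\lambda_i\ell_{i,t(i)}$ means

$$\lambda_i=\Lambda_i+y_i\quad(i<d),\qquad\lambda_d=\Lambda_d+y_d-\sum_{i<d}y_i, \tag{5}$$

$$\omega_jq_j=\lambda_j'\,p_j(\sigma_j)-\kappa_j\sum_{i<j}\lambda_iK_i\,p_j(t(i)_j)\quad(j\ge2), \tag{6}$$

where $\lambda'_j=\lambda_j$ for $j<d$ and $\lambda_d'=\gamma_{t(d)}\lambda_d$. Replacing $\lambda_i,\lambda_j'$ by $\Lambda_i,\Lambda_j$ in (6) gives the point

$$\bar q_j=(1+\theta_j)p_j(\sigma_j)-\theta_jp_j(\sigma_j-1),\qquad0\le\theta_j\le1/999 .$$

Let $Q$ be the product of the closed balls $\|q_j-\bar q_j\|\le1/(1000\varrho_j)$. For any $\sigma$, let $D$ and $D'$ be the squared distances from $p_j(\sigma)$ to $p_j(\sigma_j)$ and $p_j(\sigma_j-1)$. Then $|D-D'|\le D+2.2$. On $Q$, the value $\psi_j(\sigma)$ is within $0.002$ of $D+\theta_j(D-D')$, and so within $(1+D)/100$ of $D$. With $\nu=|\sigma-\sigma_j|$, Proposition 5 gives on $Q$

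$$\begin{aligned}
-0.01\le\psi_j(\sigma)&\le45\min\{\nu,K_j\}+0.01&&\text{for all }\nu,\\
0.98\le\psi_j(\sigma)&\le1.13&&\text{if }\nu=1,\\
\psi_j(\sigma)&\ge1.97&&\text{if }2\le\nu\le2K_j-2 .
\end{aligned} \tag{7}$$

The first line also holds for $j=1$.

Given $q\in Q$, solve the equations $\ell_{i,t(i)}=0$ for $y$. By (7), $y_d=50\sigma_d+O(1)$ and $y_i=O(K_i)$ for $i<d$. Then (5) gives $\lambda_i'=\Lambda_i+O(K_i)$ for every $i$, and in particular $\lambda_i\ge1$. Now (6) defines a new point $q'$ with

$$\varrho_j\|q_j'-\bar q_j\|=O\big(\varrho_j^2(K_j+K_{j-1}^2)/N_j\big)=O(N_j^{-1/6}).$$

For large $h$ the continuous map $q\mapsto q'$ therefore sends $Q$ into itself, and it has a fixed point by Brouwer's theorem. This gives a point $z$ at which the $d$ newest functions vanish and (5)–(7) hold. Moreover $N\le\|z\|=O(N)$.

*The older constraints hold at $z$.* Fix a level $i$, write $t=t(i)$, and let $t'_i<t_i$. We show that $\Phi=\ell_{i,t}(z)-\ell_{i,t'}(z)$ is positive.

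If $i=d$ or $t'_{i+1}=t_{i+1}$, then (7) with $\nu=t_i-t_i'$ gives $\Phi\ge50\nu-45\nu-0.02>0$. Otherwise

$$\Phi\ge50(t_d-t_d')-100K_i+K_i\sum_{j>i}\kappa_j\big(\psi_j(t_j')-\psi_j(t_j)\big). \tag{8}$$

Since $t_j\in\{\sigma_j-1,\sigma_j\}$, every difference in this sum is at least $-1.2$. Let $j$ be the largest index with $t_j'\ne t_j$. The terms with larger indices vanish.

Suppose that $t_j-t_j'\le K_j$. The $j$-th difference is at least $0.98-0.01$ if $t_j=\sigma_j$, and at least $1.97-1.13$ if $t_j=\sigma_j-1$. As $\sum_{l<j}\kappa_l\le\kappa_j/2$ and $\kappa_j\ge900$, we get

$$\Phi\ge K_i(0.8\kappa_j-0.6\kappa_j-100)>0 .$$

If instead $t_j-t'_j>K_j$, then $j=d$, and (8) gives $\Phi\ge50K_d-O(K_{d-1})>0$.

Thus $z$ is feasible, and it is the least-norm point at this stage.

*The next constraint is violated.* Let $\ell_{i,t}$ be the next function. Then $\sigma_i=t_i-1$, $\sigma_j=t_j$ for $j>i$, and $\ell_{i,t-1}(z)=0$. If $i=d$ or $t_{i+1}=(t-1)_{i+1}$, then (7) gives $\ell_{i,t}(z)\ge50-0.02$.

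Otherwise (8), with $t'=t-1$, bounds $\ell_{i,t}(z)$ from below. Each difference in the sum is now either zero or at least $0.97$, and the one with $j=i+1$ is not zero. Hence $\ell_{i,t}(z)\ge K_i(0.97\kappa_{i+1}-100)\ge1$.

*The first $d$ functions.* Let $z^*$ be the least-norm point for $\ell_{1,0},\dots,\ell_{d,0}$, with the multipliers $\lambda_i\ge1$ found above. Begin with $\ell_{d,0}$, whose value at the origin is at least $\sum_i\Lambda_i\ge1$.

Suppose that the levels in a proper subset $I\ni d$ have been listed, and let $z'$ be the current least-norm point. For $i\notin I$ no listed function involves $y_i$, so $z_i'=0$, while $z^*_i=\lambda_i$. By (2) and $\langle z',z^*-z'\rangle\ge0$,

$$\sum_{i\notin I}\lambda_i\ell_{i,0}(z')\ge\langle z^*,z^*-z'\rangle\ge\|z^*-z'\|^2\ge\sum_{i\notin I}\lambda_i^2 .$$

So some $i\notin I$ has $\ell_{i,0}(z')\ge\lambda_i\ge1$, and we list it next. □

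## 5 From chains to secants

In this section we specify finitely many values and gradients that keep Algorithm 1 running. Given a unit vector $u$ and $Y>0$, put

$$g(z)=-\frac{Yu+z}{\|Yu+z\|},\qquad z\in u^\perp .$$

If $\|z\|\le Y/2$, then $\langle g(z),u\rangle\le-2/\sqrt5$. From $Yu+z=Yg(z)/\langle g(z),u\rangle$ we obtain

$$\|z-z'\|\le2Y\|g(z)-g(z')\|\qquad\text{for }\|z\|,\|z'\|\le Y/2. \tag{9}$$

**Definition 2** *Let $u,b$ be orthonormal and $Y\ge20$. A* trap *of length $m$ for $(u,b,Y)$ is a finite set $Z\subset u^\perp$, together with vectors $v_z$, $z\in Z$, that has two properties.*

*(i) For all $z\in Z$, $\|z\|\le Y/2$, $\|z-Yb/2\|\ge1/2$ and $\|v_z\|\le3$.*

*(ii) Suppose that $\delta\le1/(2Y)$, $s^1=u/Y$, and*

$$f(x+g(z))=f(x),\qquad\partial f(x+g(z))=\{v_z\}\qquad(z\in Z).$$

*Then Algorithm 1 computes $s^1,\dots,s^m$ and finds $w^m=2(2u+b)/(5Y)$, whichever admissible indices are used in the secants.*

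**Proposition 7** *Let $d$ and $N$ be as in Proposition 6, and let $n\ge4d-2$. There are $Y\in[2N,C(d)N]$ and $m\ge N^{2-(3/4)^{d-1}}$ such that a trap of length $m$ for $(u,b,Y)$ exists for every orthonormal pair $u,b\in\mathbb R^n$.*

**Proof:** Take the chain of Proposition 6 and put $Y=2\|z^M\|$. Embed it isometrically in $u^\perp$ so that $z^M=Yb/2$. Divide each $\ell_j$ by $\ell_j(z^{j-1})$. By (3) this number lies between $1$ and $2\|z^j-z^{j-1}\|\le Y$. So the normalized chain has gradients of norm at most 2 and multiplier sums at most $Y^2$.

Let $Z=\{z^0,\dots,z^{M-1}\}$, and put $v_{z^k}=S_{k+1}$ in the notation of Proposition 2. The points $z^k$ are distinct. Property (i) holds because $\ell_{k+1}(z^k)=1$, $\ell_{k+1}(z^M)\le0$ and $\|S_{k+1}\|\le\sqrt5$.

Suppose that the secants computed so far are $S_0,\dots,S_k$, with $k<M$. By Proposition 2 their least-norm point has norm $1/\|U_k\|>\delta$, and the trial direction is $g(z^k)$. The descent test fails there. The gradient $S_{k+1}$ is orthogonal to $g(z^k)$, so it is itself the secant for any index. Property (ii) follows by induction, with $m=M+1$. □

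In the next trap the coordinate correction is essential.

**Proposition 8** *Let $P\ge25$, let $\mu$ be a positive multiple of $P$, and let $n\ge2\mu$ and $Y=4\sqrt P$. There are orthonormal $u,b\in\mathbb R^n$ such that traps of length $1+P(\mu+1)$ exist for all four triples $(\pm u,\pm b,Y)$.*

**Proof:** Put $u=\mu^{-1/2}(e_1+\dots+e_\mu)$. Split the next $\mu$ coordinates into $P$ equal blocks, and let $h_1,\dots,h_P$ be their indicator vectors scaled to unit length. Put $b=P^{-1/2}\sum_th_t$ and

$$a_{t,i}=u-\sqrt\mu\,e_i+h_t\in u^\perp,\qquad1\le t\le P,\quad1\le i\le\mu .$$

Writing $[\cdot]$ for the indicator of a statement, we have $\langle a_{t,i},a_{t',i'}\rangle=\mu[i=i']-1+[t=t']$.

Form a sequence in $P$ rounds. Round $t$ consists of the functions $1-\langle a_{t,i},z\rangle$, $i\le\mu$, in any order, followed by $2-\langle h_t,z\rangle$. For $I\subset\{1,\dots,\mu\}$ let

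$$z_{t,I}=2\sum_{t'<t}h_{t'}+\frac1\mu\sum_{i\in I}a_{t,i}.$$

Then $\langle a_{t,i},z_{t,I}\rangle=[i\in I]$ and $\langle h_t,z_{t,I}\rangle=|I|/\mu$. For $t'<t$,

$$\langle h_{t'},z_{t,I}\rangle=2,\qquad\langle a_{t',i},z_{t,I}\rangle=2+[i\in I]-|I|/\mu\ge1 .$$

So $z_{t,I}$ is the least-norm point once the indices in $I$ have been used in round $t$. The sequence is a normalized chain with multiplier sums at most $2P+1\le Y^2$. Its last point is $2\sum_th_t=Yb/2$.

Let $Z$ consist of all the points $z_{t,I}$, which are distinct. Assign to $z_{t,I}$ the vector $u+h_t$ if $|I|<\mu$, and the vector $h_t-u/Y$ if $|I|=\mu$. Since $\langle h_P,z\rangle\le1$ on $Z$, property (i) holds.

Suppose that the trial direction is $g(z_{t,I})$. If $|I|=\mu$, the assigned gradient is the next vector $S_j$ of Proposition 2, and it equals the secant.

Let $|I|<\mu$. For $i\le\mu$ the $i$-th coordinate of $Yu+z_{t,I}$ is

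$$\big(Y+|I|/\mu-[i\in I]\big)/\sqrt\mu ,$$

and all other coordinates lie in $[0,Y/(2\sqrt\mu)]$. So the admissible indices are exactly those $i\le\mu$ that are not in $I$. For such an index, the secant is the point of $u+h_t+\mathbb Re_i$ orthogonal to $Yu+z_{t,I}$. This point is $a_{t,i}$, which is again the next vector $S_j$, for a chain that uses $i$ next. Property (ii) follows as in Proposition 7.

Finally, the definition of a secant commutes with sign changes of coordinates. Since $u$ and $b$ have disjoint supports, this gives the other three traps. □

## 6 Lower bounds for the secant method

In this section we place traps along a zigzag path. The turns keep the line search from skipping any of them.

**Proposition 9** *Suppose that traps of length $m$ exist for all four triples $(\pm u,\pm b,Y)$. Let $r=1$ and $\delta\le1/(2Y)$, let $g^1$ be a unit vector, and let $K\ge1$ be an integer. There is a 25-Lipschitz function $f\in C^\infty(\mathbb R^n)$, with bounded level sets and $f(0)-\inf f\le22K/Y$, that has the following property. If Algorithm 2 starts at $0$ and uses $g^1$ in every call of Algorithm 1, then it makes at least $K$ calls, and each of the first $K$ computes $m$ secants.*

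**Proof:** Choose the sign of $u$ so that $\langle u,g^1\rangle\ge0$. Put

$$g_k=-\frac{2u+(-1)^kb}{\sqrt5},\qquad x^0=0,\qquad x^{k+1}=x^k+20g_k ,$$

and let $W=2/(\sqrt5Y)$ and $\eta=20c_2W\le1$. Consider the rays $\Gamma_k=\{x^k+sg_{k-1}:s\ge0\}$ for $0\le k\le K$.

Write the points of the plane spanned by $u,b$ as $20(\xi_0g_0+\xi_1g_1)$. The angle between $g_0$ and $g_1$ has sine $4/5$, so $\min\{\xi_0,\xi_1+1/2\}$ is a $1/16$-Lipschitz function on this plane. It equals $k/2$ on $\Gamma_k$. Hence $\operatorname{dist}(\Gamma_k,\Gamma_{k'})\ge8|k-k'|$, and the 1-Lipschitz function

$$\min_{0\le k\le K}\big(\operatorname{dist}(x,\Gamma_k+B_3)-k\eta\big)$$

equals $-k\eta$ on $\Gamma_k+B_3$. Mollify it with a kernel supported in $B_1$. Then add a smooth, nonnegative, coercive, 1-Lipschitz function that vanishes on all the balls $x^k+B_2$. The result $F$ is smooth, coercive and 2-Lipschitz, and

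$$F\ge-K\eta\ \text{ on }\mathbb R^n,\qquad F=-k\eta\ \text{ on }x^k+B_2,\qquad F\ge-k\eta\ \text{ on }\Gamma_k .$$

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to 1 near the origin and supported in $B_1$, with $\|\nabla\chi\|\le2$. For each $k<K$ take the trap for $(u,(-1)^kb,Y)$. Let $\mathcal G_k$ consist of its pairs $(g(z),v_z)$ and the pair $(g^1,u/Y)$. With $y=x-x^k$, add to $F$ the function

$$\frac{\langle u,g^1\rangle}{Y}\chi\big(4(y-g^1)\big)-\frac1Y\chi\big(5Y(y-g_k)\big)+\sum_{(g,v)\in\mathcal G_k}\chi\Big(\frac{y-g}{\varepsilon}\Big)\langle v,y-g\rangle. \tag{10}$$

Let $f$ be the result of all these additions. Take $\varepsilon<c_2W/6$ so small that the supports in the last sum are disjoint and do not contain $g_k$. The three parts of (10) have Lipschitz constants at most $1$, $10$ and $9$, and the last part is at most $3\varepsilon$ in absolute value. So $f$ is 25-Lipschitz, and $f(0)-\inf f\le K\eta+2/Y\le22K/Y$.

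The first part of (10) vanishes near $g_k$ and near all $g(z)$. The second vanishes near $g^1$ and, by (9), near all $g(z)$. Thus at $x^k$ the first secant is $u/Y$, and the hypotheses of Definition 2(ii) hold. After $m$ secants we have $\|w^m\|=W$, and the trial direction is $g_k$. It is accepted, since $f(x^k+g_k)-f(x^k)=-1/Y\le-c_1W$.

The line search inequality holds with equality at $\alpha=20$. On $\Gamma_{k+1}$ the only possibly negative additions to $F$ come from the last sum in (10), and they occur at distance at least $1/2$ from $x^{k+1}$. For $s>0$ it follows that

$$f(x^{k+1}+sg_k)\ge f(x^{k+1})-6\varepsilon s>f(x^{k+1})-c_2Ws .$$

So no larger step is allowed, and the next iterate is $x^{k+1}$. □

**Theorem 2** *Let $L,r,\delta>0$ and $R=L/\delta$. Let a unit vector $g^1\in\mathbb R^n$ and an integer $K\ge1$ be given. Consider two cases:*

*(a) $n\ge2$ and $m_*=R^{2-(3/4)^{\lfloor(n-2)/4\rfloor}}$;*

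*(b) $n\ge R^2$ and $m_*=nR^2$.*

*There is a constant $C$, depending only on $n$ in case (a) and absolute in case (b), for which the following holds whenever $R\ge C$. There is an $L$-Lipschitz function $f\in C^\infty(\mathbb R^n)$ with bounded level sets and $f(0)-\inf f\le CKr\delta$, on which Algorithm 2, started at $0$ and using $g^1$ in every call, computes at least $m_*/C$ secants in each of $K$ consecutive calls of Algorithm 1. This is true for every choice of admissible indices in the secants.*

**Proof:** Scale to $r=1$ and $L=25$. The condition $\delta\le1/(2Y)$ becomes $Y\le R/50$.

In case (a) take $d=\lfloor(n+2)/4\rfloor$. Consecutive values of $N$ in Proposition 6 have a ratio depending only on $d$. So for large $R$, Proposition 7 gives traps with $R/C\le Y\le R/50$, whose length is at least a constant multiple of $m_*$.

In case (b) apply Proposition 8 with $P=\lfloor(R/200)^2\rfloor$ and $\mu=P\lfloor n/(2P)\rfloor\ge n/4$. Again $R/C\le Y\le R/50$, and the length is at least $nP/4$.

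In both cases Proposition 9 gives the function, since $22K/Y=O(K\delta)$. □

Theorems 1 and 2 prove (1). They also show that $T_n(R)$ has order $nR^2$ for large $R$ and $n\ge R^2$. For the whole method we get the following.

**Corollary 1** *Fix $c_1,c_2$. Let $\mathcal T$ be the worst-case total number of secants computed by Algorithm 2 on $L$-Lipschitz functions with bounded level sets and $f(x^0)-\inf f\le\Delta$. Let $R$ and $\Delta/(r\delta)$ be at least the relevant constant of Theorem 2.*

*(a) For fixed $n\ge2$, the ratio $\mathcal T r\delta/\Delta$ satisfies both bounds in (1).*

*(b) For $n\ge R^2$, we have $\mathcal T=\Theta\big(n\Delta L^2/(r\delta^3)\big)$.*

**Proof:** Each step lowers $f$ by at least $c_2r\delta$, so there are at most $1+\Delta/(c_2r\delta)$ calls [1, Theorem 1]. Theorem 1 above then gives the upper bounds. For the lower bounds take $K=\lfloor\Delta/(Cr\delta)\rfloor$ in Theorem 2. □

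**Remark 2** The functions in Theorem 2 are continuously differentiable and have bounded level sets, so they meet the hypotheses of the convergence theorems of [1]. No uniform bound on their second derivatives is claimed. In case (a) every secant in the first $K$ calls equals the gradient at the trial point. That lower bound therefore remains true if these gradients are used in place of secants.

## 7 A convex example

In this section we show that convexity does not remove the polynomial dependence on $1/\delta$. Let $n\ge2$, $u=(4e_1+3e_2)/5$ and $b=(3e_1-4e_2)/5$.

**Proposition 10** *Let $0<\delta\le1/20$, and consider the convex 1-Lipschitz function*

$$f(x)=\max\{2\delta\langle u,x\rangle,\ \|x\|-1\}.$$

*At $x=0$, with $r=1$ and any first direction satisfying $\langle u,g^1\rangle>0$, Algorithm 1 computes at least $1/(28\delta)$ secants.*

**Proof:** Put $Y=1/(2\delta)\ge10$. The first secant is $u/Y$. Suppose that the current least-norm point is $U/\|U\|^2$, where $U=Yu+\zeta b$ and $0\le\zeta\le Y/2$. Initially $\zeta=0$. Since $\|U\|\le1.12Y$, the algorithm does not stop in Step 2.

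At $g=-U/\|U\|$ we have $f(g)=0=f(0)$ and $\nabla f(g)=g$, so the descent test fails. The coordinates of $U$ satisfy $U_1>U_2\ge Y/5$, so the first coordinate is corrected. The secant lies in the span of $e_1,e_2$, is orthogonal to $U$, and has second coordinate $g_2$. It is therefore

$$a\Big(b-\frac\zeta Yu\Big),\qquad a=\frac{5U_2}{\|U\|(4+3\zeta/Y)}\ge\frac17 .$$

This is the vector of Proposition 2 for the function $1-a(\langle b,z\rangle-\zeta)$. The new point of the chain is $\zeta'b$, where $\zeta'=\zeta+1/a\le\zeta+7$. Its multiplier is $\zeta'/a\le7(Y/2+7)\le Y^2$, so Proposition 2 continues to apply. At least $Y/14$ steps are needed before $\zeta$ exceeds $Y/2$. □

**Remark 3** By Theorem 1, for $n=2$ this example is the worst possible up to a factor $O((\log R)^2)$, even among nonconvex functions. The delay comes entirely from the coordinate correction. The gradients at the first two trial points are $2\delta u$ and $-u$, and their convex hull already contains the origin.

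## 8 Conclusions

We have shown how far the two complexity estimates of [1] can be improved. In fixed dimension $n\ge2$, the exponent of $L/\delta$ in the cost of one descent direction can be lowered from 2, but only by an amount exponentially small in $n$. For large $L/\delta$ and $n\ge(L/\delta)^2$, the estimate can be reduced to order $n(L/\delta)^2$ and no further. In both cases the lower bound can be forced in a number of iterations that matches the outer estimate in order.

Two questions remain. For $n\ge3$ we have not found the exact exponent: its distance from 2 lies between $2^{2-n}$ and $(3/4)^{\lfloor(n-2)/4\rfloor}$. For convex functions in fixed dimension $n\ge3$, we know only that the exponent lies between $1$ and $2-2^{2-n}$.
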